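# Nested Loops Are Optimal for Multilevel Optimization, and Their Cost Is Doubly Exponential in the Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimizers for hierarchical problems usually run a loop for each level, so the loop lengths multiply. We ask whether this product can be avoided and how large it can be. For a nonconvex leader and $m$ strongly convex followers, we determine how many oracle calls each level requires, for every fixed $m$ and up to logarithms. The answer is the product of the accelerated loop lengths down to that level, and one nested implicit-differentiation method attains it at all levels at once. The lower bound covers randomized and parallel algorithms with Hessian-vector products. We then express the cost through the condition number $\kappa$ of the given objectives. With quadratic followers, reaching $\|\nabla\Phi\|^2\le\epsilon$ takes $\widetilde\Theta(\kappa^{\frac54(3^m-1)}\epsilon^{-1})$ calls. The known bilevel factor $\kappa^{5/2}$ thus becomes $\kappa^{10}$ for three levels and $\kappa^{65/2}$ for four. When each follower minimizes a convex quadratic loss with a ridge penalty, the exact exponent is $\frac32(2^m-1)$. For nonlinear followers the exponent lies between constant multiples of $3^m$ and $(7/2)^m$.

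## 1 Introduction

Problems with more than two levels arise when hyperparameter tuning, model fitting and adversarial training are stacked (Sato et al., 2021; Choe et al., 2023; Giovannelli et al., 2025). We study the following formulation. A leader chooses $x=y_0$, and then followers $1,\dots,m$ choose $y_1,\dots,y_m$ in this order. Player $j$ minimizes $f_j(y_0,\dots,y_m)$ and anticipates the later players. Let $R_m$ be the identity. For $j=m,\dots,1$ and $w=(y_0,\dots,y_{j-1})$, define

$$F_j=f_j\circ R_j,\qquad y_j^*(w)=\arg\min_y F_j(w,y),\qquad R_{j-1}(w)=R_j(w,y_j^*(w)).$$

We call $R_j$ the *response map* and $F_j$ the *reduced objective* of level $j$. The problem is

$$\min_x\ \Phi(x):=F_0(x)=f_0(R_0(x)).\tag{1}$$

Each $F_j$ with $j\ge1$ is strongly convex in $y_j$, while $\Phi$ may be nonconvex. The case $m=1$ is bilevel optimization.

For $m=1$, Ji et al. (2022) asked whether inner loops pay for themselves. For approximate implicit differentiation (AID), they obtained $\widetilde{\mathcal O}(\kappa^4\epsilon^{-1})$ with loops and $\widetilde{\mathcal O}(\kappa^6\epsilon^{-1})$ without. Both upper bounds have since been improved. Chen et al. (2026) also proved a lower bound $\Omega(\kappa^{5/2}\epsilon^{-1})$ for deterministic algorithms, which is tight when the follower is quadratic. Appendix A discusses further work.

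**Table 1.** Total oracle complexity, omitting $L\Delta/\epsilon$, logarithms and factors that depend only on $m$. The classes are defined in Section 3.

| Followers | Reference | Upper bound | Lower bound |
|---|---|---|---|
| One, nonlinear | Ji et al. (2022) | $\kappa^4$ | none |
| One, nonlinear | Chen et al. (2026) | $\kappa^{7/2}$ | $\kappa^{5/2}$ (deterministic) |
| One, quadratic | Chen et al. (2026) | $\kappa^{5/2}$ | $\kappa^{5/2}$ (deterministic) |
| $m$, quadratic ($\mathcal Q$) | this paper | $\kappa^{\frac54(3^m-1)}$ | $\kappa^{\frac54(3^m-1)}$ |
| $m$, convex quadratic with ridge ($\mathcal C$) | this paper | $\kappa^{\frac32(2^m-1)}$ | $\kappa^{\frac32(2^m-1)}$ |
| $m$, nonlinear ($\mathcal N$) | this paper | $\kappa^{\frac{47}{35}(\frac72)^m-\frac65}$ | $\kappa^{\frac54(3^m-1)}$ |

The question of loops matters more as the depth grows. A nested method solves the whole hierarchy below level $j$ at every step of level $j$. One may hope that warm starts, simultaneous updates or parallel queries turn this product into something closer to a sum. In a stochastic setting, Giovannelli et al. (2025) ask a related question: whether the work grows at every intermediate level or falls entirely on the lowest one.

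- Our first result shows that the product is unavoidable, level by level. Let $\chi_i$ be the condition number of $F_i$ in $y_i$, and let $L_\Phi$ be the smoothness constant of $\Phi$. The optimal number of calls to $f_j$ is $\widetilde\Theta\big(L_\Phi\Delta\epsilon^{-1}\sqrt{\chi_1\cdots\chi_j}\big)$. The upper bound covers nonlinear followers. The lower bound counts sequential rounds and does not charge for calls to the other levels.

The quantities $\chi_i$ and $L_\Phi$ are not part of the input. Guan and So (2026) note that the order of $L_\Phi$ is unclear even for three levels, and ask what happens for more. A small example shows the difficulty. Write $y_1=y$, $y_2=(u_1,u_2)$ and $\mu=1/\kappa$, and let

$$f_2=\tfrac\mu2(u_1^2+u_2^2)-xu_1-yu_2,\qquad f_1=\tfrac\mu2y^2-u_1u_2 .$$

Then $(u_1,u_2)=\kappa(x,y)$, so $y=\kappa^3x$ and $u_2=\kappa^4x$. The lowest level magnifies both the leader's signal and the coupling seen by the middle level.

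- Our second result determines the worst-case effect of this feedback. The complexity is doubly exponential in $m$, and we find its exact exponent for two classes of quadratic followers (Table 1). The doubly exponential growth persists even if the followers' objectives are given to the algorithm explicitly.

The lower bound rests on two constructions. The first is a quadratic hierarchy whose coordinates are indexed by the counters of nested loops, so that information must travel through them in the order of those loops. The second is a simulation argument that hides one direction from randomized algorithms while keeping the followers exactly quadratic.

## 2 Algorithm

We apply AID recursively, with acceleration in every inner loop. Given a gradient estimator $g$ and a starting point, $\mathrm{AGD}_j$ sets $p$ and $q$ equal to that point and $\tau=\chi_j^{-1/2}$. It performs $N_j$ steps

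$$y=\frac{p+\tau q}{1+\tau},\qquad p\leftarrow y-\frac{\tau^2}{\mu_j}g(y),\qquad q\leftarrow(1-\tau)q+\tau y-\frac{\tau}{\mu_j}g(y),\tag{2}$$

and returns $p$.

The routine $\mathrm{Resp}_j(w)$ approximates $R_j(w)$, and $\mathrm{Adj}_j(w,v)$ approximates $DR_j(w)^\top v$. Hence

$$\mathrm{Grad}_j(w):=\mathrm{Adj}_j\big(w,\nabla f_j(\mathrm{Resp}_j(w))\big)$$

approximates $\nabla F_j(w)$ with one call to $f_j$.

**Algorithm 1 (Nested AID).**

*Lowest level.* $\mathrm{Resp}_m(w)=w$ and $\mathrm{Adj}_m(w,v)=v$.

*Routine $\mathrm{Resp}_{j-1}(w)$.*
1. Obtain $\hat y$ by $\mathrm{AGD}_j$, started at block $j$ of the warm start $\hat z$. The estimator is the $y_j$-block of $\mathrm{Grad}_j(w,\cdot)$.
2. Return $\mathrm{Resp}_j(w,\hat y)$.

*Routine $\mathrm{Adj}_{j-1}(w,v)$.*
1. Obtain $\hat y$ as above. Split $\mathrm{Adj}_j((w,\hat y),v)$ into its $w$-block $a$ and its $y_j$-block $b$.
2. Define $\delta(u)=[\mathrm{Grad}_j(w,\hat y+h_ju)-\mathrm{Grad}_j(w,\hat y)]/h_j$, with blocks $\delta_w$ and $\delta_y$.
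3. Obtain $\hat u$ by $\mathrm{AGD}_j$, started at $0$, with estimator $\delta_y(u)-b$.
4. Return $a-\delta_w(\hat u)$.

*Base loop.* Set $x_0=0$ and $\hat z=0$. For $k=0,1,\dots$:
1. Compute $g_k=\mathrm{Grad}_0(x_k)$. Then replace $\hat z$ by the value of $\mathrm{Resp}_0(x_k)$ just computed.
2. If $\|g_k\|\le\frac34\sqrt\epsilon$, return $x_k$. Otherwise set $x_{k+1}=x_k-\frac{\sqrt\epsilon}{2L_\Phi}\frac{g_k}{\|g_k\|}$.

For $m=1$, the two uses of AGD correspond to the $N$-loop and the $Q$-loop of Ji et al. (2022).

## 3 Definitions and Assumptions

**Assumption 1.** For $j\ge1$, $F_j$ is twice continuously differentiable and $\mu_j$-strongly convex in $y_j$. Moreover, $\Phi(0)-\inf\Phi\le\Delta$.

Giovannelli et al. (2025) make the same convexity assumption for $m=2$. It makes the responses unique and continuously differentiable.

**Definition 1.** A point $x$ is *$\epsilon$-stationary* if $\|\nabla\Phi(x)\|^2\le\epsilon$.

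**Definition 2.** A *call to $f_j$* at $(z,v)$ returns $f_j(z)$, $\nabla f_j(z)$ and, if it exists, $\nabla^2f_j(z)v$. An algorithm works in *rounds*, each a batch of calls. Its queries and output are measurable functions of earlier answers and a random seed. We write $\mathrm{Gc}_j(\epsilon)$ for the number of calls to $f_j$ used to find an $\epsilon$-stationary point.

All complexities are dimension-free, meaning that budgets may not depend on the dimensions. Algorithm 1 uses only gradients.

Smoothness of the reduced objectives is needed only near the relevant responses. Let $\mathcal X=\{x:\Phi(x)\le\Phi(0)\}$ and fix $\varrho\in(0,\infty]$. Let $\mathcal B_j(x)$ be the closed ball of radius $\varrho$ around blocks $0,\dots,j$ of $R_0(x)$.

**Assumption 2.** For every $x\in\mathcal X$, $\nabla\Phi$ is $L_\Phi$-Lipschitz on $\mathcal B_0(x)$. For $j\ge1$, $\nabla^2_{y_j}F_j\preceq\chi_j\mu_jI$ on $\mathcal B_j(x)$.

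**Assumption 3.** There is $B\ge2$ that bounds all $\chi_j$, $1/\mu_j$ and $\|\nabla f_j(0)\|$, such that every $\nabla f_j$ is $B$-Lipschitz. For $x\in\mathcal X$, the maps $R_j$ and $DR_j$ are $B$-Lipschitz on $\mathcal B_j(x)$. So are $\nabla F_j$ and $\nabla^2F_j$ for $j\ge1$.

The constant $B$ enters the complexity only through logarithms. The notation $\widetilde{\mathcal O}$ hides factors depending only on $m$, and at most $m$ logarithms of the problem parameters and $1/\epsilon$.

We also consider three classes whose smoothness is specified on the given objectives.

**Definition 3.** Suppose Assumption 1 holds, every $\nabla f_j$ is $L$-Lipschitz, and $\kappa_j=L/\mu_j\ge4$.

- The problem is in $\mathcal Q$ if $f_1,\dots,f_m$ are quadratic.
- It is in $\mathcal C$ if it is in $\mathcal Q$ and $f_j-\frac{\mu_j}2\|y_j\|^2$ is jointly convex for each $j\ge1$.
- It is in $\mathcal N$ if all $\kappa_j$ equal $\kappa$, $R_0(0)=0$, and the following holds for each $j\ge0$. The function $f_j$ is $C^{j+2}$ with $\|D^rf_j\|\le L$ for $2\le r\le j+2$, and $\|\nabla_{y_{>j}}f_j(R_0(x))\|\le L$ for $x\in\mathcal X$.

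In $\mathcal C$, strong convexity of $F_j$ follows automatically from the ridge term. In $\mathcal N$, the condition $R_0(0)=0$ means that the response to the initial point is given. The gradient bound in $\mathcal N$ is the multilevel form of Assumption 4 of Ji et al. (2022), restricted to the sublevel set.

## 4 Complexity Analysis of Nested Loops

### 4.1 Upper and Lower Bounds

**Theorem 1.** *Suppose Assumptions 1–3 hold. Let $D\ge\|R_0(0)\|+B\sqrt\epsilon/L_\Phi$, and suppose $B^{7m}D\le\varrho$. Put $K=\lfloor8L_\Phi\Delta/\epsilon\rfloor$ and*

$$\Lambda_0=\max\Big\{B^{7m}D,\ \frac2D,\ B\big((K+1)D+2\big),\ \frac{8B^2}{\sqrt\epsilon}\Big\}.$$

*For a sufficiently large absolute constant $c_0$, choose $\Lambda_j=\Lambda_{j-1}^{c_0}$, $N_j=\lceil2\sqrt{\chi_j}\ln\Lambda_j\rceil$ and $h_j=\Lambda_j^{-1/2}$. Then Algorithm 1 returns an $\epsilon$-stationary point, and for every $j=0,\dots,m$,*

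$$\mathrm{Gc}_j(\epsilon)\le(K+1)\prod_{i=1}^j7N_i=\widetilde{\mathcal O}\Big(\Big(1+\frac{L_\Phi\Delta}\epsilon\Big)\prod_{i=1}^j\sqrt{\chi_i}\Big).$$

The condition on $\varrho$ is void when the assumptions hold globally. The next theorem shows that none of these $m+1$ counts can be improved by more than the hidden factors. From now on, $c>0$ denotes a sufficiently small absolute constant.

**Theorem 2 (Lower bound).** *Fix $\chi_1,\dots,\chi_m\ge300$, positive $\mu_1,\dots,\mu_m,L_\Phi,\Delta$, and $0<\epsilon\le cL_\Phi\Delta$. For every $j\in\{0,\dots,m\}$ and every integer $n\ge1$, there is a distribution over problems with the following properties.*

1. *The followers are quadratic, and Assumptions 1–3 hold with $\varrho=\infty$ and $R_0(0)=0$. For fixed $m$, $B$ is polynomial in the fixed parameters and their inverses. It does not depend on $n$.*
2. *Suppose an algorithm makes at most $n$ calls in total and calls $f_j$ in at most*
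$$c\,8^{-j}\,\frac{L_\Phi\Delta}{\epsilon}\prod_{i=1}^j\sqrt{\chi_i}$$
*rounds. Then its output is $\epsilon$-stationary with probability at most $1/10$.*

The total budget $n$ is arbitrary and affects only the dimension of the instance.

### 4.2 Comparison with No-loop Methods

Call a method *No-loop* if it makes $\mathcal O(1)$ calls to each follower per call to $f_0$. This covers methods that update all variables once per iteration, with any stepsizes and momentum.

**Corollary 1 (No-loop).** *In the setting of Theorem 2, with $m$ fixed, a No-loop method that succeeds with probability $1/2$ needs*
$$\mathrm{Gc}_0(\epsilon)=\Omega\big(L_\Phi\Delta\epsilon^{-1}\sqrt{\chi_1\cdots\chi_m}\big)$$
*in the worst case. Algorithm 1 has $\mathrm{Gc}_0(\epsilon)=\mathcal O(L_\Phi\Delta\epsilon^{-1})$.*

This follows from Theorem 2 with $j=m$. Loops therefore lose at most logarithms in the total count, and they save a factor $\sqrt{\chi_1\cdots\chi_m}$ in calls to the leader. The corollary does not exclude a No-loop method with an optimal total count.

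## 5 Dependence on the Depth

We now eliminate $\chi_j$ and $L_\Phi$ from the bounds. Set $\theta=1$ for $\mathcal Q$ and $\theta=\frac12$ for $\mathcal C$. Define

$$S_m=1,\qquad \bar\chi_j=\kappa_jS_j^2,\qquad S_{j-1}=\bar\chi_j^{\,\theta}S_j,\qquad W_j(\kappa_1,\dots,\kappa_m)=S_0^2\prod_{i=1}^j\sqrt{\bar\chi_i}.\tag{3}$$

**Theorem 3.** *Consider $\mathcal Q$ or $\mathcal C$, and let $\epsilon\le cL\Delta$.*

1. *Algorithm 1 achieves $\mathrm{Gc}_j(\epsilon)=\widetilde{\mathcal O}\big(W_j(\kappa_1,\dots,\kappa_m)L\Delta/\epsilon\big)$ for all $j$ simultaneously.*
2. *Suppose all $\kappa_i\ge1500$. For each $j$, every randomized algorithm that succeeds with probability $1/2$ must, in the worst case, call $f_j$ in at least $c\,W_j(\kappa_1/300,\dots,\kappa_m/300)L\Delta/\epsilon$ rounds.*

*For $j=0$, the lower bound holds even if $f_1,\dots,f_m$ are given explicitly.*

Solving (3) gives $S_0=\prod_j\kappa_j^{\theta(1+2\theta)^{j-1}}$ and $W_m=S_0^{2+1/(2\theta)}$. This yields the following.

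**Corollary 2 (Quadratic followers).** *For every fixed $m$, in the setting of Theorem 3, the optimal total complexity is*

$$\widetilde\Theta\Big(\big(\kappa_1\kappa_2^3\kappa_3^9\cdots\kappa_m^{3^{m-1}}\big)^{5/2}\frac{L\Delta}\epsilon\Big)\ \text{ on }\mathcal Q,\qquad \widetilde\Theta\Big(\big(\kappa_1\kappa_2^2\kappa_3^4\cdots\kappa_m^{2^{m-1}}\big)^{3/2}\frac{L\Delta}\epsilon\Big)\ \text{ on }\mathcal C.$$

*If all $\kappa_j=\kappa$, the exponents of $\kappa$ are $\frac54(3^m-1)$ and $\frac32(2^m-1)$. For calls to the leader alone, they are $3^m-1$ and $2^m-1$.*

The constants $c$ and $300$ in Theorem 3 do not depend on $m$. The cost is thus doubly exponential in the depth for every fixed $\kappa\ge1500$. Nonlinear followers do not add a further exponential to the exponent of $\kappa$.

**Theorem 4 (Nonlinear followers).** *On $\mathcal N$, for all sufficiently small $\epsilon$, Algorithm 1 has total complexity*
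$$\widetilde{\mathcal O}\big(\kappa^{\frac{47}{35}(7/2)^m-\frac65}L\Delta/\epsilon\big).$$
*If $\kappa\ge1500$, $\Delta\le c4^{-m}L$ and $\epsilon\le cL\Delta$, every randomized algorithm that succeeds with probability $1/2$ on $\mathcal N$ needs at least $c(\kappa/300)^{\frac54(3^m-1)}L\Delta/\epsilon$ rounds.*

**Discussion on the smoothness of $\Phi$.** The proofs also address the question of Guan and So (2026). With equal condition numbers, the worst-case smoothness constant on $\mathcal Q$ has order $L\kappa^{3^m-1}$. For nonlinear trilevel problems it is $\mathcal O(L\kappa^{13})$ near $\mathcal X$.

**Discussion on regularization.** In the hard instances, a follower is not charged for the size of the responses below it. Adding such a charge removes the double exponential.

**Corollary 3.** *Consider a problem in $\mathcal Q$ in which each $f_j$, $j\ge1$, is $(L/\kappa)$-strongly convex jointly in $(y_j,\dots,y_m)$. For $\epsilon\le L\Delta$, Algorithm 1 has total complexity $\widetilde{\mathcal O}(\kappa^{m^2/2+2m}L\Delta/\epsilon)$.*

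## 6 Conclusion

Nested accelerated loops are optimal at every level of a smooth hierarchy, up to logarithms for fixed depth. Randomization and parallel queries do not shorten them. In terms of the given objectives, their cost is doubly exponential in the depth. We have found the exact exponents for quadratic followers. For nonlinear followers a gap remains between the bases $3$ and $7/2$. Our hard instances have bounded gradients on the sublevel set but not globally, and we prove no lower bound under a global gradient bound.

# Supplementary Materials

## A Expanded Related Work

**Bilevel optimization.** Ghadimi and Wang (2018) and Ji et al. (2021) analyzed AID with loops. Zhou et al. (2026) improved the No-loop bound of Ji et al. (2022) to $\mathcal O(\kappa^5\epsilon^{-1})$. Gu et al. (2026) and Pan and Yang (2026) established the optimal dependence on accuracy with stochastic gradients. All of these works concern one follower.

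**Multilevel optimization.** Sato et al. (2021) differentiate through unrolled inner loops. Giovannelli et al. (2025) analyze nested implicit differentiation for three levels and also use finite differences. Algorithm 1 follows the latter approach, and our contribution is its level-by-level analysis and optimality. Multilevel linear programs are hard for a different, combinatorial reason (Jeroslow, 1985; Sugishita and Carvalho, 2026).

**Lower bounds.** The closest work is Chen et al. (2026), which builds on Ji (2025). They insert quadratic chains into a nonconvex chain and use the follower to magnify the leader's variable. We borrow this idea, and the exponent $5/2$ for $m=1$ is theirs. Inserting chains of Nesterov's (2004) type in this way goes back to the minimax bounds of Li et al. (2021) and Zhang et al. (2021).

Our leader objective adapts the gates and soft normalization of Carmon et al. (2020). Hiding directions from randomized or parallel algorithms is classical (Nemirovski, 1994; Woodworth and Srebro, 2016). Those arguments need functions that locally ignore undiscovered directions, which quadratics do not. Simchowitz (2018) and Chewi et al. (2023) treat randomized algorithms on a single quadratic. Like the latter, we use conditional rotation invariance.

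## B Proof Sketch of Theorem 2

**Step 1: one level.** We build a tridiagonal quadratic, called a *wire*, whose minimizer carries a magnified copy of its input at both ends. A wire of length $\ell$ has condition number $\mathcal O(\ell^2)$.

**Step 2: all levels.** Each follower attaches a wire to every variable above it. Each link of a wire reads its two endpoints through the wires of all lower levels. Crossing one link at level $j$ therefore requires crossing a whole wire at level $j+1$, and the lengths multiply.

**Step 3: the leader.** We join $T$ copies of this hierarchy by nonconvex gates. The hypergradient stays large until a hidden direction has been carried to the last copy.

**Step 4: hiding the direction.** We replace scalars by vectors and apply a fresh random rotation at every link of level $j$. A round of calls to $f_j$ carries the hidden direction across only one such link.

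## C Proof of Theorem 1

We first record a stability bound for Nesterov's method. Global versions are known (Schmidt et al., 2011). We give the proof because we need smoothness only on a ball.

**Lemma 1.** *Let $\psi$ be $\mu$-strongly convex with minimizer $y^*$, and start (2) at distance at most $r$ from $y^*$. On the ball of radius $5\sqrt\chi(r+2\eta/\mu)$ around $y^*$, suppose that $\nabla\psi$ is $\chi\mu$-Lipschitz and $\|g-\nabla\psi\|\le\eta$. Then all queries lie in this ball, and after $t$ steps*
$$\|p-y^*\|\le\sqrt{2\chi}\,\big(e^{-t/(2\sqrt\chi)}r+2\eta/\mu\big).$$

*Proof.* Normalize so that $\mu=1$, $y^*=0$ and $\psi(0)=0$. Let $E=\psi(p)+\frac12\|q\|^2$.

Consider first an exact step with $g=\nabla\psi(y)$, and put $u=(1-\tau)q+\tau y$. Then $\tau u=y-(1-\tau)p$. The descent inequality gives $\psi(p^+)\le\psi(y)-\frac{\tau^2}2\|g\|^2$, so

$$\begin{aligned}E^+&\le\psi(y)+(1-\tau)\langle g,p-y\rangle-\tau\langle g,y\rangle+\tfrac12\|u\|^2\\&\le(1-\tau)\psi(p)-\tfrac\tau2\|y\|^2+\tfrac12\|u\|^2\le(1-\tau)E.\end{aligned}$$

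On the ball, $\sqrt\psi$ is $\chi/\sqrt2$-Lipschitz. A gradient error $\eta$ moves $p^+$ by at most $\tau^2\eta$ and $q^+$ by at most $\tau\eta$. It therefore changes $\sqrt{E^+}$ by at most $\eta$. Hence $\sqrt{E^+}\le(1-\tau/2)\sqrt E+\eta$, and

$$\sqrt{E_t}\le\sqrt\chi\,(e^{-t\tau/2}r+2\eta).$$

The points $p,q,y$ have norm at most $\sqrt{2E_t}$. Both the exact and the perturbed $p^+$ have norm at most $2\|y\|+\eta$. By induction on $t$, all points used above lie in the ball. ∎

**Lemma 2.** *Let $x\in\mathcal X$ and $\bar z=R_0(x)$, with $\|\hat z-\bar z\|\le D$ and $\|\bar z\|\le\Lambda_0$. Put $D_j=B^{7j}D$. If $\|w-\bar z_{\le j}\|\le D_j$ and $\|v\|\le\Lambda_j$, then $\mathrm{Resp}_j(w)$ and $\mathrm{Adj}_j(w,v)$ have errors at most $1/\Lambda_j$.*

*Proof.* The claim is trivial for $j=m$. We assume it for $j$ and prove it for $j-1$. Write $P$ for any quantity bounded by a fixed power of $\Lambda_{j-1}$, with an exponent that does not depend on $c_0$.

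*Gradients.* Within distance $D_j$ of $\bar z_{\le j}$, we have $\|R_j\|\le\|\bar z\|+BD_j\le P$. The vector that $\mathrm{Grad}_j$ passes to $\mathrm{Adj}_j$ thus has norm at most $P\le\Lambda_j$. So $\mathrm{Grad}_j$ has error at most $\eta=(1+B^2)/\Lambda_j$ in this region. For large $c_0$, $\eta/\mu_j\le D$.

*Responses.* Let $\|w-\bar z_{<j}\|\le D_{j-1}$. The point $y^*=y_j^*(w)$ is a block of $R_{j-1}(w)$. It is therefore within $BD_{j-1}$ of $\bar z_j$ and within $2BD_{j-1}$ of $\hat z_j$. The ball in Lemma 1 has radius at most $15B^{3/2}D_{j-1}$. For $y$ in this ball,

$$\|(w,y)-\bar z_{\le j}\|\le17B^{3/2}D_{j-1}\le D_j/2 .$$

Lemma 1 applies and gives $\|\hat y-y^*\|\le P/\Lambda_j$. Thus $\mathrm{Resp}_{j-1}$ has error at most $P/\Lambda_j$.

*Adjoints.* Let $H=\nabla_y^2F_j(w,\hat y)$ and $J=\nabla_w\nabla_yF_j(w,\hat y)$. Then $\|H^{-1}b\|\le P$. For $\|u\|\le P$ and large $c_0$, we have $h_j\|u\|\le D\le D_j/2$, and

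$$\|\delta(u)-(Ju,Hu)\|\le\tfrac12Bh_j\|u\|^2+2\eta/h_j\le Ph_j .$$

Apply Lemma 1 to $\frac12u^\top Hu-b^\top u$. It gives $\|\hat u-H^{-1}b\|\le Ph_j$, so the output is within $Ph_j$ of $a-JH^{-1}b$.

By implicit differentiation, $DR_{j-1}(w)^\top v$ is the same expression with $H,J$ evaluated at $y^*$ and with $(a,b)=DR_j(w,y^*)^\top v$. By Assumption 3, the two expressions differ by at most $P/\Lambda_j$. The total error is at most $P\Lambda_j^{-1/2}$, which is at most $1/\Lambda_{j-1}$ for large $c_0$. ∎

**Proof of Theorem 1.** We show by induction that $x_k\in\mathcal X$, $\|\hat z-R_0(x_k)\|\le D$, $\|R_0(x_k)\|\le(k+1)D$ and $k\le K$. These hold for $k=0$.

Given these properties, $\|\nabla f_0(\mathrm{Resp}_0(x_k))\|\le\Lambda_0$, and Lemma 2 yields

$$\|g_k-\nabla\Phi(x_k)\|\le(1+B^2)/\Lambda_0\le\sqrt\epsilon/4 .$$

If the algorithm stops, $x_k$ is $\epsilon$-stationary. Otherwise, with $\beta=\sqrt\epsilon/(2L_\Phi)\le\varrho$,

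$$\Phi(x_{k+1})\le\Phi(x_k)-\tfrac12\beta\sqrt\epsilon+\tfrac12L_\Phi\beta^2=\Phi(x_k)-\frac{\epsilon}{8L_\Phi}.$$

So $x_{k+1}\in\mathcal X$ and $k+1\le K$. The response moves by at most $B\beta\le D/2$, and the new warm start is within $1/\Lambda_0\le D/2$ of the old response. This closes the induction.

Finally, one pair $(\mathrm{Resp}_{j-1},\mathrm{Adj}_{j-1})$ invokes at most $4N_j+3\le7N_j$ pairs at level $j$, and at most that many calls to $f_j$. Pairs at level $j$ never call $f_i$ for $i\le j$. The bound on $\mathrm{Gc}_j$ follows. ∎

## D Proof of Theorem 2

The construction covers both $\theta=1$ and $\theta=\frac12$, so that it can be reused for Theorem 3.

### D.1 The followers

**Lemma 3 (Wire).** *Let $\ell\ge3$ be an integer, $\gamma=\ell^{2\theta}$ and $\nu=1/(12\ell^2)$. There is a quadratic form $\omega(s,w)$ on $\mathbb R\times\mathbb R^\ell$ with the following properties.*

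1. *$\frac1{6\ell^2}I\preceq\nabla_w^2\omega\preceq5I$.*
2. *Its minimizer in $w$ satisfies $w_1=w_\ell=\gamma s$ and $\|w\|^2\le3\gamma^2s^2$.*
3. *With $w_0=s$, we have $\omega=\frac\nu2\|w\|^2+\sum_{t=1}^\ell\omega_t(w_{t-1},w_t)$. Each $\omega_t$ is a quadratic form with Hessian norm at most $6$, and is convex if $\theta=\frac12$.*

*Proof.* Let $\tilde w$ be $w$ with its first and last entries divided by $\sqrt\ell$. Put $\mathcal E(w)=\sum_{t=1}^{\ell-1}(\tilde w_{t+1}-\tilde w_t)^2$, so that $\mathcal E(w)\le4\|w\|^2$. Define

$$2\omega(s,w)=\mathcal E(w)+\ell^{-2}(w_1-\gamma s)^2+\sigma s^2,$$

where $\sigma=-\ell^2$ if $\theta=1$ and $\sigma=1$ if $\theta=\frac12$.

We have $\|w\|^2\le3\ell\max_t\tilde w_t^2$ and $\tilde w_t^2\le2w_1^2/\ell+2\ell\,\mathcal E(w)$. Hence

$$\|w\|^2\le6w_1^2+6\ell^2\mathcal E(w),\tag{4}$$

and item 1 follows. The vector $b=(1,\ell^{-1/2},\dots,\ell^{-1/2},1)$ has $\mathcal E(b)=0$ and $\|b\|^2\le3$. The minimizer is therefore $\gamma sb$, which proves item 2.

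Let $A$ be the Hessian of $\omega-\frac\nu2\|w\|^2$. It is tridiagonal in the order $s,w_1,\dots,w_\ell$.

If $\theta=1$, then $A_{00}=0$, the diagonal entries have magnitude at most $2$, and the other entries have magnitude at most $1$. Assign the entries $(t-1,t)$, $(t,t-1)$ and $(t,t)$ to $\omega_t$.

If $\theta=\frac12$, then $A\preceq5I$. Applying (4) to $w-\ell sb$ gives

$$\|w\|^2\le2\|w-\ell sb\|^2+6\ell^2s^2\le12\ell^2\big(2\omega-\tfrac12s^2\big).$$

So $2\omega-\nu\|w\|^2\ge s^2/2$. For $s=0$, this quantity is at least $\nu\|w\|^2$ by (4). Thus $A$ is positive definite. Its Cholesky factor is bidiagonal, which writes $A$ as a sum of positive semidefinite pieces supported on consecutive pairs. Each piece is at most $A$, so its norm is at most $5$. ∎

Fix integers $\ell_1,\dots,\ell_m\ge3$. Let $\omega^k,\omega^k_t,\gamma_k,\nu_k$ be given by Lemma 3 for $\ell=\ell_k$, and put $G_k=\prod_{i>k}\gamma_i$.

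The coordinates are indexed by the words in $\mathcal J_m$, where

$$\mathcal J_k=\{0,\dots,\ell_1\}\times\dots\times\{0,\dots,\ell_k\}.$$

A word belongs to follower $k$ if its last nonzero letter is in position $k$. The zero word belongs to the leader. For $a\in\mathcal J_k$, write $a\mathbf0$, $a\mathbf1$ and $a\boldsymbol\ell$ for its completions by $(0,\dots,0)$, $(1,\dots,1)$ and $(\ell_{k+1},\dots,\ell_m)$. Define

$$f_k(z)=\frac{\nu_kG_k^2}2\|y_k\|^2+\sum_{a\in\mathcal J_{k-1}}\Big[\omega^k_1\big(z_{(a,0)\mathbf1},z_{(a,1)\mathbf1}\big)+\sum_{t=2}^{\ell_k}\omega^k_t\big(z_{(a,t-1)\boldsymbol\ell},z_{(a,t)\mathbf1}\big)\Big].\tag{5}$$

**Lemma 4.** *The hierarchy (5) has linear responses and satisfies the following.*

1. *For $0\le k\le m$ and $a\in\mathcal J_k$, the coordinates $a\mathbf1$ and $a\boldsymbol\ell$ of $R_k(z_{\le k})$ both equal $G_kz_{a\mathbf0}$.*
2. *For $k\ge1$, $\frac{G_k^2}{6\ell_k^2}I\preceq\nabla^2_{y_k}F_k\preceq5G_k^2I$ and $\|\nabla^2f_k\|\le12+\nu_kG_k^2$.*
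3. *$\|DR_k\|\le2^{m-k}G_k$.*

*Proof.* Item 1 is trivial for $k=m$. Suppose it holds for $k$. Substituting it into (5) gives

$$F_k=G_k^2\sum_{a\in\mathcal J_{k-1}}\omega^k\Big(z_{(a,0)\mathbf0},\ \big(z_{(a,t)\mathbf0}\big)_{t=1}^{\ell_k}\Big).$$

The vectors $(z_{(a,t)\mathbf0})_{t\ge1}$ partition $y_k$. Lemma 3 now gives the bounds on $\nabla^2_{y_k}F_k$. It also shows that the minimizer has $z_{(a,1)\mathbf0}=z_{(a,\ell_k)\mathbf0}=\gamma_kz_{a\mathbf0}$. Applying item 1 to the words $(a,1)$ and $(a,\ell_k)$ proves item 1 for $k-1$.

The map $w\mapsto(w,y_k^*(w))$ has norm at most $\sqrt{1+3\gamma_k^2}\le2\gamma_k$, which gives item 3. Each coordinate occurs in at most two of the forms $\omega^k_t$ in (5), which gives the bound on $\nabla^2f_k$. ∎

Now take $T$ copies of this hierarchy and add up the objectives at each level. Replace every scalar coordinate by a vector in $\mathbb R^d$, and every product by an inner product. We call a pair (copy, word) a *node*. The result is a direct sum of copies of (5), so Lemma 4 still applies. Multiplying any $f_k$ by a positive constant does not change the responses.

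### D.2 The leader

Fix a unit vector $e\in\mathbb R^d$, and let $\xi(u)=\langle e,u\rangle/\sqrt{1+\|u\|^2}$. Fix a smooth nondecreasing gate $\Gamma$ that equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac12,\infty)$. For $p,q\in(\mathbb R^d)^T$, define

$$\varphi(p,q)=\sum_{i=1}^T\Big[\tfrac12\|p_i\|^2-4\,\Gamma(\xi(q_{i-1}))\,\big(1+\xi(p_i)\big)\Big],$$

where the gate for $i=1$ is the constant $1$. The summands involve disjoint variables, and $\xi$ and its first two derivatives have dimension-free bounds. Hence $\|\nabla^2\varphi\|\le C_0$ for an absolute constant $C_0\ge1$. Also,

$$\varphi(0,0)=-4,\qquad\varphi(u,u)\ge\tfrac12\|u\|^2-8T.\tag{6}$$

**Lemma 5.** *If $\xi(u_T)<\frac12$, the gradient of $u\mapsto\varphi(u,u)$ has norm at least $1$.*

*Proof.* Let $i$ be the first index with $\xi(u_i)<\frac12$. Write $v=u_i$, $\xi=\xi(v)$ and $r=\sqrt{1+\|v\|^2}$. The gate of summand $i$ equals $1$, and $\Gamma'\ge0$. So the $i$-th block of the gradient is

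$$g=v-\tau\nabla\xi(v)=\Big(1+\frac{\tau\xi}{r^2}\Big)v-\frac\tau re\qquad\text{for some }\tau\ge4.$$

It satisfies $\langle g,v\rangle=\|v\|^2-\tau\xi/r^2$ and $\langle g,e\rangle=\xi r-\tau(1-\xi^2)/r$.

Suppose $\xi\le0$. If $\|v\|\ge1$, then $\|g\|\ge\|v\|\ge1$. Otherwise $r^2<2$ and $\xi^2<\frac12$, so $\langle g,e\rangle\le-\sqrt2$.

Suppose $0<\xi<\frac12$, and let $v_\perp$ be the part of $v$ orthogonal to $e$. Then $\|g\|\ge\|v_\perp\|$, so we may assume $\|v_\perp\|<1$. Now $r^2(1-\xi^2)=1+\|v_\perp\|^2<2$, so $r^2<8/3$. Hence $\langle g,e\rangle\le(r^2/2-3)/r<-1$. ∎

Let $p_i$ and $q_i$ be the vectors at the words $\mathbf1$ and $\boldsymbol\ell$ of copy $i$. Given $L>0$, set

$$f_0=\frac{L\lambda^2}{C_0}\varphi\Big(\frac p\lambda,\frac q\lambda\Big),\qquad\lambda=\frac{2C_0\sqrt\epsilon}{LG_0},\qquad T=\Big\lfloor\frac{LG_0^2\Delta}{32C_0\epsilon}\Big\rfloor.\tag{7}$$

Then $\nabla f_0$ is $L$-Lipschitz. By Lemma 4, $\Phi(x)=\frac{L\lambda^2}{C_0}\varphi(u,u)$ with $u=G_0x/\lambda$. Therefore $\nabla\Phi$ is $2LG_0^2$-Lipschitz, and by (6),

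$$\Phi(0)-\inf\Phi\le8TL\lambda^2/C_0\le\Delta .$$

Write $x^{(T)}$ for the leader's vector in the last copy. Lemma 5 gives

$$\xi\big(G_0x^{(T)}/\lambda\big)<\tfrac12\quad\Longrightarrow\quad\|\nabla\Phi(x)\|\ge2\sqrt\epsilon.\tag{8}$$

### D.3 Hiding the direction

The *layer* of a node $(i,t_1,\dots,t_m)$ is obtained by replacing each zero letter by $1$. Order the layers $[T]\times[\ell_1]\times\dots\times[\ell_m]$ lexicographically, as nested loop counters would run. A step between consecutive layers has *type* $k$ if the first position that changes is $k$. The copy index is position $0$.

By (5) and (7), each term of $f_k$ involves either one layer or two consecutive layers joined by a step of type $k$. This holds for every $k\ge0$.

Fix $j$. Cut the sequence of layers at every step of type $j$, and number the resulting *segments* $1,2,\dots$. The node of $x^{(T)}$ lies in segment $M+1$, where

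$$M=T-1\quad(j=0),\qquad M=(T-1)(\ell_j-1)\prod_{1\le i<j}\ell_i\quad(j\ge1).$$

If $T\ge2$, then $M\ge\frac T3\prod_{i=1}^j\ell_i$.

Draw independent uniformly random orthogonal matrices $U_1,U_2,\dots$ of size $d$. In all objectives, replace the vector $v$ at each node of segment $b$ by $U_b^\top v$. This is an orthogonal change of variables within each level, so all the bounds above are preserved.

**Lemma 6.** *For every $n$ there is $d$ with the following property. If an algorithm makes at most $n$ calls, and calls $f_j$ in fewer than $M$ rounds, then its output satisfies $\|\nabla\Phi\|\ge2\sqrt\epsilon$ with probability at least $9/10$.*

*Proof.* Fix the random seed. We run the algorithm against a simulator that exposes the matrices gradually.

*State.* The simulator keeps a subspace $V\subset\mathbb R^d$, initially $\{0\}$, and a counter $k$, initially $1$. Put

$$V_b=V+\mathbb Re\quad(b\le k),\qquad V_b=V\quad(b>k).$$

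The exposed information is the restriction of each $U_b$ to $V_b$.

*Absorbing a vector.* Let $v$ be a vector at a node of segment $b$, and let $v'$ be its component orthogonal to $U_bV_b$. If $v'\ne0$, expose $u=U_b^\top v'/\|v'\|$, expose $U_{b'}u$ for every $b'$, and add $u$ to $V$. Afterwards $U_b^\top v$ is known and lies in $V_b$.

*A round.* Let $k_0$ be the counter at the start of the round. Absorb the vectors at all nodes of all query points and directions. If the round calls $f_j$, increase the counter by one and expose $U_{k_0+1}e$. Then answer as follows.

- For $i\notin\{0,j\}$, the function $f_i$ involves only inner products within a segment. It does not depend on the matrices, and the answer is exact.
- If $j\ge1$, an answer for $f_j$ is determined by the vectors $U_{b\pm1}U_b^\top v$, where $v$ is a queried vector in segment $b$. If $b>k_0$, then $U_b^\top v\in V$, where all matrices are known. If $b\le k_0$, then $U_b^\top v\in V+\mathbb Re$, where $U_{b\pm1}$ is known because $b+1\le k_0+1$. The answer is exact.
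- For $f_0$, evaluate exactly the squared norms, the first gated term, and every gated term whose vector $q_{i-1}$ lies in a segment $b\le k_0$. This is possible. If $j\ge1$, then $p_i$ lies in the same segment. If $j=0$, it lies in the next segment, and the counter has been increased. Treat all other gates as identically zero.

At the end, absorb the output vector $x^{(T)}$.

*Conditional law.* Every answer is a function of the exposed information. Every exposure evaluates one matrix, or its transpose, on a vector determined by earlier exposures. By invariance of the uniform measure, the matrices remain conditionally independent, and each is uniform among the orthogonal matrices with its exposed restriction. In particular, each new vector $u$ is conditionally uniform on the unit sphere of $V_b^\perp$.

*The subspace $V$ stays almost orthogonal to $e$.* Let $\Pi_V$ be the orthogonal projection onto $V$. Since $u\perp V$, absorbing a vector increases $\|\Pi_Ve\|^2$ by $\langle u,e\rangle^2$. This is zero if $b\le k$. If $b>k$, its conditional mean is at most $1/(d-\dim V)$.

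At most $n'=2nT|\mathcal J_m|+1$ vectors are absorbed. Take $d=161n'$. The final subspace then satisfies $\mathbb E\|\Pi_Ve\|^2\le1/160$. By Markov's inequality, $\|\Pi_Ve\|<\frac14$ with probability at least $9/10$.

*Conclusion.* On this event, $|\xi(v)|<\frac14$ for every $v\in V$. Each gate that the simulator treated as zero has its argument in $V$, so that gate does vanish in a neighborhood of the query. All simulated answers are therefore correct, and the simulated run equals the real run.

The counter never exceeds $M$, so $U_{M+1}^\top x^{(T)}\in V$. Implication (8), applied in the unrotated variables, completes the proof. ∎

**Proof of Theorem 2.** Take $\theta=1$ and $\ell_k=\lfloor\sqrt{\chi_k/30}\rfloor$. Then $\ell_k\ge3$ and $\ell_k\ge\sqrt{\chi_k}/8$. Multiply $f_k$ by $6\ell_k^2\mu_k/G_k^2$. Lemma 4 gives

$$\mu_kI\preceq\nabla^2_{y_k}F_k\preceq30\ell_k^2\mu_kI\preceq\chi_k\mu_kI .$$

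Use $L=L_\Phi/(2G_0^2)$ in (7). Assumptions 1 and 2 hold, and $T=\lfloor L_\Phi\Delta/(64C_0\epsilon)\rfloor\ge2$ for small $c$. The claim about Assumption 3 follows from Lemma 4, the linearity of the responses, and $\|\nabla f_0(0)\|=8\sqrt\epsilon/G_0$. Lemma 6 and $M\ge\frac T3\prod_{i\le j}\ell_i$ give the bound. ∎

## E Proof of Theorem 3

**Upper bound.** The responses are affine. We show by downward induction that $\|DR_j\|\le S_j$.

Suppose this holds for $j$. Then $A=\nabla^2F_j$ has norm at most $LS_j^2=\bar\chi_j\mu_j$. Write the $y_j$-rows of $A$ as $[J^\top,H]$. Then $Y:=Dy_j^*=-H^{-1}J^\top$, and

$$\Big\|\begin{bmatrix}I\\Y\end{bmatrix}\Big\|=\sqrt{1+\|Y\|^2}=\big\|H^{-1}[J^\top,H]\big\|\le\frac{\|A\|}{\mu_j}\le\bar\chi_j.\tag{9}$$

This proves the induction step for $\mathcal Q$.

For $\mathcal C$, the matrix $A'=A-\mu_j\operatorname{diag}(0,I)$ satisfies $0\preceq A'\preceq\bar\chi_j\mu_jI$. Let $u=(w,Yw)$. Then $A'u=(g,-\mu_jYw)$ for some $g$, and

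$$\|g\|^2\le\|A'u\|^2\le\bar\chi_j\mu_j\langle u,A'u\rangle=\bar\chi_j\mu_j\big(\langle g,w\rangle-\mu_j\|Yw\|^2\big).$$

Since $\bar\chi_j\mu_j\langle g,w\rangle-\|g\|^2\le\bar\chi_j^2\mu_j^2\|w\|^2/4$, we obtain $\|Y\|^2\le\bar\chi_j/4$. Hence $1+\|Y\|^2\le\bar\chi_j$, which proves the step for $\mathcal C$.

Thus Assumptions 2 and 3 hold with $\varrho=\infty$, $\chi_j=\bar\chi_j$ and $L_\Phi=LS_0^2$. The constant $B$ is polynomial in the parameters for fixed $m$. Theorem 1 gives item 1.

**Lower bound.** Let $n_k=\lfloor\sqrt{\kappa_k/156}\rfloor$, so that $n_k\ge3$ and $n_k^2\ge\kappa_k/300$. Use the construction of Appendix D with

$$\ell_k=n_kG_k,\qquad k=m,\dots,1.$$

This is well defined because $G_k$ is an integer depending only on $\ell_{k+1},\dots,\ell_m$.

Now $\nu_kG_k^2=1/(12n_k^2)$, so $\|\nabla^2f_k\|\le13$. Multiply each follower's objective by $L/13$. Its gradient becomes $L$-Lipschitz, and its ridge coefficient becomes $L/(156n_k^2)\ge\mu_k$. By Lemma 4, $F_k$ is $\mu_k$-strongly convex in $y_k$. With the leader (7), the problem is in $\mathcal Q$. If $\theta=\frac12$, all the forms $\omega^k_t$ are convex, and the problem is in $\mathcal C$.

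We have $\ell_k^2=n_k^2G_k^2$ and $G_{k-1}=(\ell_k^2)^\theta G_k$. This is recursion (3) with $n_k^2$ in place of $\kappa_k$. Since $W_j$ is nondecreasing in each argument,

$$M\ge\frac T3\prod_{i=1}^j\ell_i\ge\frac{L\Delta}{192C_0\epsilon}\,W_j(n_1^2,\dots,n_m^2)\ge\frac{L\Delta}{192C_0\epsilon}\,W_j\Big(\frac{\kappa_1}{300},\dots,\frac{\kappa_m}{300}\Big).$$

Lemma 6, averaged over the instance, gives item 2. For $j=0$, the followers' objectives do not depend on the random matrices, so revealing them does not help.

Finally, $\varphi(u,u)-\frac12\|u\|^2$ is bounded. So the smoothness constant of this $\Phi$ is at least $LG_0^2/C_0$, as used in the discussion in Section 5. ∎

## F Proof of Theorem 4

In this section $C$ denotes constants depending only on $m$.

Call a hierarchy *$\kappa$-normalized* at a response point $\bar z$, where $\kappa\ge4$, if the following hold:

- each $F_j$ with $j\ge1$ is $\kappa^{-1}$-strongly convex in $y_j$;
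- each $f_j$ is $C^{j+2}$, with $\|D^rf_j\|\le1$ for $2\le r\le j+2$ on the unit ball around $\bar z$;
- $\|\nabla_{y_{>j}}f_j(\bar z)\|\le1$ for each $j$.

**Lemma 7 (Removing a level).** *Consider a hierarchy that is $\kappa$-normalized at $\bar z$. Put $\alpha=2$ if $m=1$ and $\alpha=\frac32$ if $m\ge2$. For a suitable $C\ge1$, the functions*
$$\tilde f_i(u)=C^{-1}\kappa^{\alpha-1}f_i\big(R_{m-1}(\kappa^{-\alpha}u)\big),\qquad 0\le i<m,$$
*form a hierarchy with $m-1$ followers that is $C\kappa^{2+\alpha}$-normalized at $\kappa^\alpha\bar z_{<m}$.*

*Proof.* Write $R(w)=R_{m-1}(w)=(w,y^*(w))$. This map is $C^{m+1}$ by the implicit function theorem. As in (9), $\|DR(w)\|\le\kappa$ as long as $R(w)$ lies in the unit ball around $\bar z$. By continuity, $R$ maps the ball of radius $\kappa^{-\alpha}$ around $\bar z_{<m}$ into the ball of radius $\frac12$ around $\bar z$. We claim that on the former ball

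$$\|D^rR\|\le C\kappa^{1+\alpha(r-1)},\qquad1\le r\le m+1.\tag{10}$$

Let $H=\nabla^2_{y_m}f_m(R(w))$. Differentiating $\nabla_{y_m}f_m(R(w))=0$ a total of $r\ge2$ times gives

$$H\,D^ry^*=-\sum D^k(\nabla_{y_m}f_m)\big[D^{r_1}R,\dots,D^{r_k}R\big].\tag{11}$$

The sum runs over partitions of the $r$ directions into $k\ge2$ groups of sizes $r_1,\dots,r_k$. For $m=1$, this gives $\|D^2R\|\le\kappa^3$, which is (10).

For $m\ge2$, convexity and the bound on fourth derivatives give more, by the argument behind Glaeser's (1963) inequality. Let $\mathcal T[a]$ be the derivative of $\nabla^2_{y_m}f_m$ at $R(w)$ in a unit direction $a$. Put $t=\kappa^{-1/2}\le\frac12$, so that $t^2I\preceq H$. Taylor's theorem gives

$$0\preceq H\pm t\,\mathcal T[a]+\tfrac12t^2I\preceq\tfrac32H\pm t\,\mathcal T[a].$$

Hence

$$\|H^{-1/2}\mathcal T[a]H^{-1/2}\|\le\tfrac32\sqrt\kappa.\tag{12}$$

We show by induction that $\|H^{1/2}D^ry^*\|\le C\kappa^{(3r-2)/2}$, which implies (10). For $r=1$, this follows from $\|H^{-1/2}\|\le\sqrt\kappa$. For $r\ge2$, multiply (11) by $H^{-1/2}$ and bound each term.

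- A term with $k\ge3$ is at most $C\sqrt\kappa\,\kappa^{(3r-k)/2}\le C\kappa^{(3r-2)/2}$.
- In a term with $k=2$, split the second argument into its $y_m$-part and its $w$-part. By (12), the $y_m$-part contributes at most $C\sqrt\kappa\,\kappa^{(3r_1-1)/2}\kappa^{(3r_2-2)/2}=C\kappa^{(3r-2)/2}$.
- The $w$-part vanishes unless $r_2=1$. In that case it contributes at most $C\sqrt\kappa\,\kappa^{(3r-4)/2}$.

This proves (10).

On the unit ball, $\|\nabla_{y_{>i}}f_i\|\le2$. For $r\ge2$, $D^rR$ has only a $y_m$-component. The chain rule and (10) therefore give

$$\|D^r(f_i\circ R)\|\le C\kappa^{1+\alpha(r-1)}\quad(2\le r\le i+2),\qquad\|\nabla_{y_{>i}}(f_i\circ R)\|\le C\kappa .$$

The stated rescaling makes all these bounds at most $1$. It multiplies the Hessian of every reduced objective by $C^{-1}\kappa^{-1-\alpha}$. So the new strong convexity constant is $C^{-1}\kappa^{-2-\alpha}$. ∎

**Upper bound.** Let $x\in\mathcal X$. After division by $L$, the problem is $\kappa$-normalized at $R_0(x)$. Apply Lemma 7 a total of $m$ times.

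Each application multiplies the reduced Hessians and the reciprocal of the normalization parameter by the same factor. When level $j$ becomes the lowest, its Hessian has norm at most $1$. Undoing the rescalings gives, with $\mu=L/\kappa$,

$$\|\nabla^2F_j\|\le C\mu\,\kappa^{(7/2)^{m-j}}\quad(j\ge1),\qquad\|\nabla^2\Phi\|\le C\mu\,\kappa^{4(7/2)^{m-1}}.$$

These bounds hold on balls of radius $\varrho=\kappa^{-C}$, uniformly in $x\in\mathcal X$.

The same steps bound $D^3F_j$ for $j\ge1$. Each $R_j$ is a composition of rescaled maps that satisfy (10), so its first two derivatives are at most $\kappa^C$, after shrinking $\varrho$ by a further power of $\kappa$. Assumption 3 thus holds with $B$ polynomial in the parameters.

Since $R_0(0)=0$, we may take $D=B\sqrt\epsilon/L_\Phi$, and $B^{7m}D\le\varrho$ holds for small $\epsilon$. Theorem 1 gives the exponent

$$4\Big(\frac72\Big)^{m-1}-1+\frac12\sum_{j=1}^m\Big(\frac72\Big)^{m-j}=\frac{47}{35}\Big(\frac72\Big)^m-\frac65 .$$

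**Lower bound.** Take the instance of Appendix E with $\theta=1$ and $j=m$. To show that it lies in $\mathcal N$, it remains to check the gradient bound. For $x\in\mathcal X$, (6) and (7) give

$$G_0^2\|x\|^2\le16T\lambda^2\le2C_0\Delta/L .$$

By Lemma 4, $\|R_0(x)\|\le2^m\sqrt{2C_0\Delta/L}$. Moreover, $\nabla f_j(0)=0$ for $j\ge1$, and $\|\nabla f_0(0)\|=4L\lambda/C_0\le\sqrt{2L\Delta}$. Hence, for every $j$,

$$\|\nabla f_j(R_0(x))\|\le2^{m+1}\sqrt{2C_0L\Delta}.$$

This is at most $L$ when $\Delta\le4^{-m}L/(8C_0)$. The lower bound now follows from Theorem 3. ∎

## G Proof of Corollary 3

Linear terms do not affect $DR_j$, so we may assume that the responses are linear. Let $A=\nabla^2f_j$, and write

$$R_{j-1}(w)=u+v,\qquad u=R_j(w,0),\qquad v=R_j(0,y_j^*(w)).$$

The vector $v$ is supported on blocks $j,\dots,m$. Optimality of $y_j^*(w)$ gives $\langle A(u+v),v\rangle=0$. Therefore

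$$\frac L\kappa\|v\|^2\le\langle Av,v\rangle=-\langle Au,v\rangle\le L\|u\|\|v\|.$$

It follows that $\|DR_{j-1}\|\le2\kappa\|DR_j\|$. We may thus take $\chi_j=\kappa(2\kappa)^{2(m-j)}$ and $L_\Phi=L(2\kappa)^{2m}$. Theorem 1 gives the exponent $2m+\frac m2+\frac{m(m-1)}2=\frac{m^2}2+2m$. ∎
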